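# Local Convergence of Adaptively Regularized Tensor Methods at Non-Isolated Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Welzel, Liu, Hauser and Cartis showed that the adaptive tensor method AR$p$ converges with order $p/(q-1)$ near a minimizer that is uniformly convex of order $q<p+1$, provided the "right" local minimizer of the model is selected. We ask whether a right minimizer still exists when the solutions are not isolated. For every $p\ge3$ the answer is no, even under the Polyak–Łojasiewicz inequality. The obstruction is the curvature of the solution set, which for $p=3$ determines an explicit threshold for the regularization parameter. On symmetric matrix factorization, AR3 with halving and doubling of this parameter generically has order exactly $\sqrt3$, whichever local model minimizers are used, whereas AR2 converges quadratically. We then show that a descent method applied to the model always passes through a good trial point, and that such a point can be recognized without evaluating the objective. The resulting method keeps the optimal global complexity. It has local order $p/(q-1)$ under gradient domination alone, where the best order known for $p\ge3$ was $pq/((p+1)(q-1))$.

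## 1. Introduction

Tensor methods minimize a smooth function $f:\mathbb R^n\to\mathbb R$ using its first $p$ derivatives. The AR$p$ method obtains a trial point from the $p$th-order Taylor polynomial at $x_k$, regularized by $\sigma_k\|y-x_k\|^{p+1}$. It lowers $\sigma_k$ when the trial point is accepted and raises it otherwise. A gradient of norm at most $\varepsilon$ is reached in $O(\varepsilon^{-(p+1)/p})$ iterations, which is optimal [2, 4].

The local theory is more recent. Doikov and Nesterov [6] proved convergence of order $p/(q-1)$ on uniformly convex functions of order $q<p+1$, for a large fixed regularization parameter. Welzel, Liu, Hauser and Cartis [11] treated the adaptive method and found that for $p\ge3$ the choice of model minimizer matters. The global minimizer can be rejected in a fixed fraction of all iterations. However, there is always a *right* local minimizer, in the connected component of the model sublevel set that contains $x_k$. Selecting it makes all iterations successful and restores the full order.

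Uniform convexity makes the solution isolated, which rules out problems with continuous symmetries or redundant parameters. For $p=2$ this restriction is unnecessary: quadratic convergence holds under the Polyak–Łojasiewicz (PŁ) inequality [9, 13]. In this paper we ask whether the right minimizer survives the same relaxation for $p\ge3$. We prove the following.

1. Under the PŁ inequality there is a threshold $\sigma_c$ such that the lowest point of the component above is rejected for $\sigma_k<\sigma_c$ and accepted for $\sigma_k>\sigma_c$. It vanishes for $p=2$. For $p=3$ it is positive exactly when the solution manifold is curved (Lemma 3.2 and Theorem 3.3).
2. For every $p\ge3$ there are PŁ functions on which *all* local model minimizers are rejected when $\sigma_k$ is small. The order of convergence is then generically $p^{1/(1+\alpha)}$, where $\alpha>0$ depends on the update factors for $\sigma_k$ (Theorems 3.5 and 3.9).
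3. Selecting a suitable *intermediate iterate* of the subproblem solver makes all iterations successful and gives order $p/(q-1)$ under gradient domination of any order $q<p+1$. No convexity and no regularity of the solution set are needed (Theorem 4.2).

To put the last result in context, Cartis, Gould and Toint [4, section 5.3] and Qian and Pan [8] obtain under gradient domination the order
$$\frac{pq}{(p+1)(q-1)}, \tag{1.1}$$
which extends the order $4/3$ of Nesterov and Polyak [7]. To our knowledge this is the best order available for $p\ge3$. In the PŁ case $q=2$ it is below $2$ for every $p$, while ours is $p$. Our selection rule is also implementable, whereas the two descriptions of the right minimizer in [11] do not directly give algorithms.

The closest work in spirit is that of Rebjock and Boumal [9, 10]. They show that exact subproblem solutions can defeat second-order trust-region methods at non-isolated minimizers, while truncated conjugate gradients converge superlinearly. We compare the two mechanisms in section 6.

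Section 2 states the algorithm and a motivating example. Section 3 analyses the method with model minimizers, and section 4 with inner iterates. Section 5 shows that the orders (1.1) and $p/(q-1)$ are sharp in their respective settings.

## 2. The AR$p$ algorithm

Throughout, $p\ge2$ and $\nabla^pf$ is Lipschitz continuous on $\mathbb R^n$ with constant $L_p$. Norms are Euclidean, $B(x,r)$ is a closed ball, and $a\asymp b$ means that $a/b$ lies between two positive constants. With $s=y-x$, define
$$t_x(y)=\sum_{j=0}^p\frac1{j!}\nabla^jf(x)[s]^j,\qquad m_{x,\sigma}(y)=t_x(y)+\sigma\|s\|^{p+1}.$$
We write $m_k=m_{x_k,\sigma_k}$ and $L=L_p/(p+1)!$. Taylor's theorem gives
$$|f(y)-t_x(y)|\le L\|s\|^{p+1},\qquad \|\nabla f(y)-\nabla t_x(y)\|\le (p+1)L\|s\|^p. \tag{2.1}$$

**Algorithm 1 (AR$p$).** Choose $x_0$, $0<\eta<1$, $0<\gamma_1\le1<\gamma_2$, $\sigma_0>0$ and $0\le\sigma_{\min}\le\sigma_0$. For $k=0,1,\dots$:

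1. Select $y_k$ with $m_k(y_k)<m_k(x_k)$.
2. If $f(x_k)-f(y_k)\ge\eta\,(t_{x_k}(x_k)-t_{x_k}(y_k))$, the step is *successful*. Set $x_{k+1}=y_k$ and $\sigma_{k+1}=\max\{\sigma_{\min},\gamma_1\sigma_k\}$.
3. Otherwise set $x_{k+1}=x_k$ and $\sigma_{k+1}=\gamma_2\sigma_k$.

As in [11], we assume that no iterate is exactly stationary, and we define $\alpha\ge0$ by $\gamma_1=\gamma_2^{-\alpha}$. The usual choice in step 1 is an *approximate minimizer* with tolerance $\theta\ge0$, meaning that
$$m_{x,\sigma}(y)<m_{x,\sigma}(x),\qquad\|\nabla m_{x,\sigma}(y)\|\le\theta\|s\|^p. \tag{2.2}$$
We call it *second-order* if also $\nabla^2m_{x,\sigma}(y)\succeq-\theta\|s\|^{p-1}I$, as required in [3]. A local minimizer that decreases the model is a second-order approximate minimizer for every $\theta\ge0$.

The following facts are standard [2].

**Lemma 2.1.** *Let $\sigma>0$ and $m_{x,\sigma}(y)<m_{x,\sigma}(x)$.*

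*(a) If the step from $x$ to $y$ is successful, then $f(x)-f(y)\ge\eta\sigma\|s\|^{p+1}$.*

*(b) The step is successful if $(1-\eta)(f(x)-f(y))\ge\eta L\|s\|^{p+1}$, or if $(1-\eta)\sigma\ge L$.*

*(c) In Algorithm 1, $\sigma_k\le\sigma_{\max}:=\max\{\sigma_0,\gamma_2L/(1-\eta)\}$. With $\Lambda=(p+1)(L+\sigma_{\max})$,*
$$\|\nabla m_k(z)-\nabla f(z)\|\le\Lambda\|z-x_k\|^p\quad\text{for all }z. \tag{2.3}$$

*Proof.* The predicted decrease $D=t_x(x)-t_x(y)$ exceeds $\sigma\|s\|^{p+1}$, which gives (a). By (2.1), $f(x)-f(y)\ge D-L\|s\|^{p+1}$, so either condition in (b) implies $f(x)-f(y)\ge\eta D$. Part (c) follows from (b) and (2.1). ∎

We replace uniform convexity by one of its consequences.

**Definition 2.2.** Let $f_*=f(x_*)$ and $q\ge2$. The point $x_*$ is a *gradient-dominated minimizer of order $q$* if there are $\mu,r_q>0$ such that $f\ge f_*$ on $B(x_*,r_q)$ and, on this ball,
$$\|\nabla f(x)\|\ge\mu\,e(x)^{q-1},\qquad e(x):=(f(x)-f_*)^{1/q}. \tag{2.4}$$

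For $q=2$ this is the PŁ inequality. Local uniform convexity of order $q$ implies (2.4) [11, section 3]. By Łojasiewicz's inequality, every local minimizer of an analytic function satisfies (2.4) for some $q$.

### 2.1. A function with no right minimizer

**Example 2.3.** Let $n\ge2$, let $p\ge3$ be odd, and put
$$f(x)=\|x\|^{p+1}-\tfrac{p+1}2\|x\|^2+\tfrac{p-1}2 .$$
For $p=3$ this is $(\|x\|^2-1)^2$. The function is nonnegative and vanishes exactly on the unit sphere. Its radial second derivative is positive there, so the PŁ inequality holds. Since $f$ is a polynomial with leading term $\|x\|^{p+1}$,
$$t_x(y)=f(y)-\|y-x\|^{p+1},\qquad m_{x,\sigma}(y)=f(y)-(1-\sigma)\|y-x\|^{p+1}.$$

Let $\sigma<1$ and $x\ne0$. On a sphere centred at the origin $f$ is constant. A local minimizer $y$ of the model must therefore be a local maximizer of $\|y-x\|$ on its own sphere. Hence $y=-\lambda x$ with $\lambda\ge0$, and $\|y-x\|\ge\|x\|$. Success would require
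$$(1-\eta)f(x)\ge(1-\eta)(f(x)-f(y))\ge\eta\|y-x\|^{p+1}\ge\eta\|x\|^{p+1},$$
which is false near the unit sphere. So for $\sigma<1$ every local minimizer of the model lies on the far side of the origin and is rejected.

## 3. Local convergence with model minimizers

This section treats the most favourable non-isolated case.

**Assumption 3.1.** The point $x_*$ is a non-isolated global minimizer that is gradient dominated of order $2$, and $f$ is $C^{p+1}$ near $x_*$.

Let $S$ be the set of global minimizers. Write $d(x)=\operatorname{dist}(x,S)$, let $\bar x\in S$ be a nearest point to $x$, and put $H=\nabla^2f(x_*)$. We use the following result of Rebjock and Boumal [9, Proposition 2.2, Theorem 2.16 and Corollary 2.17]. Near $x_*$, the set $S$ is a $C^p$ submanifold whose tangent space at $x_*$ is $T=\ker H$, and
$$f(x)-f_*\asymp d(x)^2,\qquad\|\nabla f(x)\|\asymp d(x). \tag{3.1}$$

Thus $S$ is locally a graph $\{x_*+v+g(v)\}$ over $T$, where $g$ takes values in $T^\perp$, $g(0)=0$ and $Dg(0)=0$. Its second fundamental form is $\mathrm{II}(v,v)=D^2g(0)[v]^2$. Let $P_T$ and $P_N$ be the orthogonal projections onto $T$ and $T^\perp$. Since $P_N(\bar y-\bar x)=o(\|\bar y-\bar x\|)$,
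$$\|P_Ns\|\le2d(x)+2d(y)+o(\|s\|)\qquad\text{as }x,y\to x_*. \tag{3.2}$$

The difference between model and objective is governed by
$$Q(s)=\frac{\nabla^{p+1}f(x_*)[s]^{p+1}}{(p+1)!},\qquad\Phi_\sigma(s)=\sigma\|s\|^{p+1}-Q(s).$$
Indeed, Taylor's theorem gives for $j=0,1,2$, uniformly in $\sigma$,
$$\nabla^jm_{x,\sigma}(y)=\nabla^jf(y)+\nabla^j\Phi_\sigma(s)+o(\|s\|^{p+1-j})\qquad\text{as }x,y\to x_*. \tag{3.3}$$
At a uniformly convex minimizer of order $q<p+1$, the growth of $f$ dominates $\Phi_\sigma$. Along $S$ there is no growth, and $\Phi_\sigma$ determines the shape of the model.

### 3.1. A curvature threshold

Define
$$\sigma_c=\max\{Q(v):v\in T,\ \|v\|\le1\}\ge0 .$$

**Lemma 3.2.** *Let Assumption 3.1 hold. If $p=2$, then $\sigma_c=0$. If $p=3$, then*
$$\sigma_c=\frac18\max_{v\in T,\ \|v\|=1}\mathrm{II}(v,v)^\top H\,\mathrm{II}(v,v),$$
*which is positive if and only if $\mathrm{II}\ne0$.*

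*Proof.* For $v\in T$, expand $f$ to second order at the minimizer $x_*+\tau v+g(\tau v)$. Since $g(\tau v)=\frac{\tau^2}2\mathrm{II}(v,v)+o(\tau^2)$,
$$f(x_*+\tau v)=f_*+\tfrac{\tau^4}8\,\mathrm{II}(v,v)^\top H\,\mathrm{II}(v,v)+o(\tau^4).$$
The coefficient of $\tau^{p+1}$ is $Q(v)$, and $H$ is positive definite on $T^\perp$. ∎

Let $\mathcal C(x,\sigma)$ be the connected component of $\{y:m_{x,\sigma}(y)\le f(x)\}$ that contains $x$. This compact set is where [11, section 3.2] locates the right minimizers. We call a minimizer of $m_{x,\sigma}$ over $\mathcal C(x,\sigma)$ a *lowest point*. If $\nabla f(x)\neq0$, a lowest point decreases the model strictly and is therefore a local minimizer of the model on $\mathbb R^n$.

**Theorem 3.3.** *Let Assumption 3.1 hold and let $0<a<b$. For all $x\notin S$ close enough to $x_*$ and all $\sigma\in[a,b]$, the step to a lowest point of $\mathcal C(x,\sigma)$ is unsuccessful if $b<\sigma_c$, and successful if $a>\sigma_c$.*

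*Proof.* Write $m=m_{x,\sigma}$, $\mathcal C=\mathcal C(x,\sigma)$ and $d=d(x)$.

We first show that $\bar x\in\mathcal C$. The vector $x-\bar x$ is normal to $S$ at $\bar x$, and $H$ is positive definite on $T^\perp$. So $f$ is convex on the segment $[x,\bar x]$ when $x$ is close to $x_*$. For $\lambda\in[0,1]$, (2.1) and (3.1) give
$$m(x+\lambda(\bar x-x))\le f(x)-\lambda(f(x)-f_*)+(L+b)(\lambda d)^{p+1}\le f(x).$$

*The case $b<\sigma_c$.* Take a unit vector $v\in T$ with $Q(v)=\sigma_c$, so that $\Phi_b(v)<0$. By continuity and homogeneity there is $\varepsilon\in(0,\frac12)$ such that
$$\Phi_b(s)\le-2\varepsilon\|s\|^{p+1}\quad\text{whenever }\|s-\tau v\|\le\varepsilon\tau\text{ for some }\tau>0.$$
Write $\bar x=x_*+w+g(w)$ and consider the curve $y(\tau)=x_*+w+\tau v+g(w+\tau v)$ in $S$. Choose $\tau_0>0$ so small that, for all $x$ close to $x_*$ and $0\le\tau\le\tau_0$, the step $s=y(\tau)-x$ satisfies
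$$\|s-\tau v\|\le d+\varepsilon\tau/2,$$
and the remainder in (3.3) for $j=0$ is at most $\varepsilon\|s\|^{p+1}$.

For $\tau\le2d/\varepsilon$ we have $\|s\|=O(d)$, so $m(y(\tau))\le f_*+O(d^{p+1})\le f(x)$. For $2d/\varepsilon\le\tau\le\tau_0$ we have $m(y(\tau))\le f_*-\varepsilon\|s\|^{p+1}$. Hence the whole curve lies in $\mathcal C$, and a lowest point $y$ satisfies
$$t_x(y)\le m(y)\le f_*-\varepsilon(\tau_0/2)^{p+1}.$$
The predicted decrease is thus bounded away from zero. The actual decrease is at most $f(x)-f_*$, so the step is unsuccessful for $x$ close to $x_*$.

*The case $a>\sigma_c$.* Now $\Phi_a$ is positive on $T\setminus\{0\}$. Choose $\varepsilon>0$ such that $\Phi_a(s)\ge2\varepsilon\|s\|^{p+1}$ whenever $\|P_Ns\|\le\varepsilon\|s\|$. We claim that for some $r>0$,
$$m(y)\ge f_*+\varepsilon\|s\|^{p+1}\qquad\text{if }x,y\in B(x_*,r)\text{ and }\|s\|\ge8d/\varepsilon. \tag{3.4}$$
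If $\|P_Ns\|\le\varepsilon\|s\|$, this follows from (3.3) and $f\ge f_*$. Otherwise (3.2) gives $d(y)\ge\varepsilon\|s\|/4-d\ge\varepsilon\|s\|/8$. Then $m(y)\ge f_*+c\|s\|^2-L\|s\|^{p+1}$ for a constant $c>0$, and (3.4) again holds for small $r$.

For $x$ close to $x_*$, (3.4) shows that $m>f(x)$ on the boundary of $B(x_*,r)$. So $\mathcal C\subset B(x_*,r)$. A lowest point satisfies
$$m(y)\le m(\bar x)\le f_*+(L+b)d^{p+1},$$
and (3.4) forces $\|s\|=O(d)$. By (2.1), $f(y)-f_*=O(d^{p+1})$. Since $f(x)-f_*\asymp d^2$, Lemma 2.1(b) shows that the step is successful. ∎

With $x=x_*$, the same estimates show that $x_*$ is a local minimizer of $m_{x_*,\sigma}$ for $\sigma>\sigma_c$ and is not one for $\sigma<\sigma_c$. Thus $\sigma_c$ is the local counterpart of the threshold $\sigma_*$ in [11, section 4.2], at which $x_*$ becomes a global minimizer of its own model.

### 3.2. When every minimizer is wrong

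Theorem 3.3 leaves room for a shallower local minimizer that is accepted. The next lemma restricts the directions in which such a point can lie.

**Lemma 3.4.** *Let Assumption 3.1 hold, and let $y_i$ be an approximate minimizer of $m_{x_i,\sigma_i}$ with tolerance $\theta$. Suppose that $x_i,y_i\to x_*$, $\sigma_i\to\sigma$ and $s_i/\|s_i\|\to u$, where $s_i=y_i-x_i$. Then*
$$\limsup_{i\to\infty}\left\|\frac{\nabla f(y_i)}{\|s_i\|^p}+\nabla\Phi_\sigma(u)\right\|\le\theta \tag{3.5}$$
*and*
$$\|P_T\nabla\Phi_\sigma(u)\|\le\theta. \tag{3.6}$$
*If the $y_i$ are second-order approximate minimizers, then also*
$$\nabla^2\Phi_\sigma(u)[v]^2\ge-\theta\|v\|^2\qquad\text{for all }v\in T. \tag{3.7}$$

*Proof.* Inequality (3.5) follows from (2.2) and (3.3). With (3.1) it gives $d(y_i)=O(\|s_i\|^p)$. Next, $\nabla f(y_i)=H(y_i-\bar y_i)+o(d(y_i))$ and $P_TH=0$. So $P_T\nabla f(y_i)=o(\|s_i\|^p)$, and (3.5) implies (3.6).

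Given $v\in T$, choose $v_i\to v$ with $v_i$ tangent to $S$ at $\bar y_i$. Since $\nabla f$ vanishes on $S$, we have $\nabla^2f(\bar y_i)v_i=0$. The Hessian is locally Lipschitz, so
$$\nabla^2f(y_i)[v_i]^2=O(d(y_i))=o(\|s_i\|^{p-1}).$$
Insert this and (3.3) into $\nabla^2m_{x_i,\sigma_i}(y_i)[v_i]^2\ge-\theta\|s_i\|^{p-1}\|v_i\|^2$. Dividing by $\|s_i\|^{p-1}$ and taking the limit gives (3.7). ∎

Setting $\sigma=\theta=0$ suggests the following condition.

> **(N)** For every $u\ne0$, either $P_T\nabla Q(u)\ne0$, or $\nabla^2Q(u)[v]^2>0$ for some $v\in T$.

**Theorem 3.5.** *Let Assumption 3.1 and (N) hold. There is $b>0$ with the following property. For every $a\in(0,b)$, all $x$ close enough to $x_*$, all $\sigma\in[a,b]$ and all $\theta\le b$, every second-order approximate minimizer of $m_{x,\sigma}$ gives an unsuccessful step.*

*If $P_T\nabla Q(u)\ne0$ for all $u\ne0$, the same holds for every approximate minimizer.*

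*Proof.* By (N), no unit vector satisfies both (3.6) and (3.7) with $\sigma=\theta=0$. By compactness of the sphere there is $b>0$ such that none satisfies both with $\theta=b$ and any $\sigma\in[0,b]$.

Suppose the claim fails. Then there are successful steps from $x_i\to x_*$ to second-order approximate minimizers $y_i$ with tolerance $b$, where $\sigma_i\in[a,b]$. By Lemma 2.1(a),
$$\eta a\|s_i\|^{p+1}\le f(x_i)-f_*\to0,$$
so $y_i\to x_*$. Along a subsequence, $\sigma_i$ and $s_i/\|s_i\|$ converge, and Lemma 3.4 contradicts the choice of $b$. The second statement follows in the same way from (3.6) alone. ∎

In Example 2.3 we have $Q(u)=\|u\|^{p+1}$, whose Hessian is positive definite for $u\neq0$. So (N) occurs for every odd $p\ge3$. It also occurs in a standard application and for every even $p\ge4$.

**Example 3.6 (matrix factorization).** Let $p=3$, let $X_*\in\mathbb R^{\ell\times r}$ have rank $r\ge2$, and put
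$$f(X)=\|XX^\top-X_*X_*^\top\|_F^2 .$$
The minimizers are the matrices $X_*O$ with $O$ orthogonal, so $T=\{X_*\Omega:\Omega^\top=-\Omega\}$. The Hessian at $X_*$ is the quadratic form $2\|X_*V^\top+VX_*^\top\|_F^2$, whose kernel is $T$. This implies the PŁ inequality [9, section 2].

Here $Q(U)=\|UU^\top\|_F^2=\|U^\top U\|_F^2$, and
$$\nabla^2Q(U)[V]^2=2\|U^\top V+V^\top U\|_F^2+4\|VU^\top\|_F^2 .$$
Let $U\ne0$. Since $r\ge2$, some skew-symmetric $\Omega$ has $\Omega U^\top\ne0$. The last term is then positive for $V=X_*\Omega$, so (N) holds.

**Example 3.7 (even $p$).** Let $p\ge4$ be even and let
$$h(\xi,\zeta)=(\zeta-\xi^2-\xi^{p-1})^2\,(1+\xi\zeta^{p-2}).$$
Put $f=\chi h+1-\chi$, where $\chi:\mathbb R^2\to[0,1]$ is smooth, equals $1$ near the origin and is supported in the open unit disc. Then $f\ge0$, and Assumption 3.1 holds at the origin with $T$ the $\xi$-axis. The terms of degree $p+1$ are $Q=2\xi^{p+1}+\xi\zeta^p$, and
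$$\partial_\xi Q=2(p+1)\xi^p+\zeta^p>0\qquad\text{for }(\xi,\zeta)\ne0.$$
So the second statement of Theorem 3.5 applies: for small $\sigma$ and $\theta$, every point allowed by (2.2) is rejected.

### 3.3. The order of convergence

Call $\sigma$ *resonant* if $\nabla\Phi_\sigma(u)=0$ for some unit $u\in\mathbb R^n$, or $P_T\nabla\Phi_\sigma(u)=0$ for some unit $u\in T$. By Euler's identity, $\sigma=Q(u)$ is then a critical value of $Q$ on the unit sphere of $\mathbb R^n$ or of $T$. A polynomial has finitely many critical values on a sphere, so only finitely many $\sigma$ are resonant.

**Lemma 3.8.** *Let Assumption 3.1 hold, let $\sigma>0$ be nonresonant, and let $\theta\ge0$ be small enough. For $x$ close enough to $x_*$, every successful step to an approximate minimizer $y$ of $m_{x,\sigma}$ satisfies $d(y)\asymp d(x)^p$.*

*Proof.* Take $\theta$ smaller than the minimum of $\|\nabla\Phi_\sigma\|$ on the unit sphere of $\mathbb R^n$, and smaller than the minimum of $\|P_T\nabla\Phi_\sigma\|$ on that of $T$. It suffices to show that every sequence of such steps with $x_i\to x_*$ has a subsequence on which $d(y_i)\asymp d(x_i)^p$.

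Lemma 2.1(a) gives $y_i\to x_*$, and we may assume $s_i/\|s_i\|\to u$. By (3.5) and (3.1), $d(y_i)\asymp\|s_i\|^p$. By (3.6), $u\notin T$, so (3.2) yields $\|s_i\|=O(d(x_i))$. Conversely, $d(x_i)\le\|s_i\|+d(y_i)=O(\|s_i\|)$. ∎

**Theorem 3.9.** *Let Assumption 3.1 hold and let $\gamma_1<1$. Suppose that either*

*(A) $\sigma_c>0$ and each $y_k$ is a lowest point of $\mathcal C(x_k,\sigma_k)$, or*

*(B) condition (N) holds and each $y_k$ is any second-order approximate minimizer of $m_k$.*

*Let $\theta,\sigma_{\min}\ge0$ be small enough and let $x_0$ be close enough to $x_*$. Then the iterates converge to a point of $S$, and the number of successful iterations among the first $k$ is*
$$N_k=\frac{k}{1+\alpha}+O(1).$$
*If moreover $\alpha$ is rational and none of the numbers $\sigma_0\gamma_1^i\gamma_2^j$, with integers $i,j\ge0$, is resonant, then*
$$\log\frac1{d(x_k)}\asymp p^{\,k/(1+\alpha)}. \tag{3.8}$$

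*Proof.* By Theorem 3.3 or 3.5 there are $b\in(0,\sigma_0)$ and a ball $U$ around $x_*$ such that iteration $k$ is unsuccessful whenever $x_k\in U$ and $\sigma_k\in[a,b]$, where $a=\gamma_1b$. Let $\sigma_{\min}\le a$. While the iterates stay in $U$, the parameter can only be decreased from values above $b$. Hence $\sigma_k\ge a$, and the floor $\sigma_{\min}$ is never active.

In a successful iteration, Lemma 2.1(a) and (3.1) give
$$\|x_{k+1}-x_k\|=O\big(d(x_k)^{2/(p+1)}\big).$$
By (2.2), (2.3) and (3.1), it follows that $d(x_{k+1})=O(d(x_k)^{2p/(p+1)})$. After shrinking $U$, every success therefore at least halves $d$. The total path length is then $O(d(x_0)^{2/(p+1)})$. So if $x_0$ is close enough to $x_*$, the iterates never leave $U$, and they converge.

We have $\sigma_k=\sigma_0\gamma_2^{\,k-(1+\alpha)N_k}$ and $a\le\sigma_k\le\sigma_{\max}$. This gives the formula for $N_k$, and with it $d(x_k)\to0$.

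Under the additional hypotheses, $\sigma_k$ ranges over a fixed finite set of nonresonant values. Let $\ell_j$ be the value of $\log(1/d)$ after $j$ successes. If $U$ and $\theta$ are small enough, Lemma 3.8 gives $|\ell_{j+1}-p\ell_j|\le C$ for a constant $C$. Hence $|p^{-j}\ell_j-\ell_0|\le C$ for all $j$. For $\ell_0\ge2C$ we obtain $\ell_j\asymp p^j$, and $j=N_k$ gives (3.8). ∎

The nonresonance hypothesis excludes countably many values of $\sigma_0$. Some exclusion is necessary, since in Example 2.3 the model with $\sigma=1$ equals $f$.

For $p=3$, $\gamma_1=\frac12$ and $\gamma_2=2$, the R-order in (3.8) is exactly $\sqrt3$. Case (A) applies whenever the solution manifold is curved at $x_*$. Case (B) applies to Example 3.6, whichever local minimizers are selected. On the same problems AR2 with any $\sigma_{\min}>0$ converges quadratically [9, Theorem 4.1].

## 4. Local convergence for gradient-dominated functions

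We now drop Assumption 3.1. A descent method applied to $m_k$ first approaches the solution set, and may then drift along it because of the model error. We select an inner iterate at which the approach is complete and the drift is still small.

### 4.1. Choosing the right inner iterate

Fix $\theta>0$, $c_1\in(0,1)$ and $c_2>0$. The subproblem solver starts at $z_0=x_k$ and takes steps that satisfy
$$\begin{aligned}m_k(z_j)-m_k(z_{j+1})&\ge c_1\|\nabla m_k(z_j)\|\,\|z_{j+1}-z_j\|,\\ 0<\|z_{j+1}-z_j\|&\le c_2\|\nabla m_k(z_j)\|.\end{aligned} \tag{4.1}$$
It must reach an approximate minimizer $z_J$ after finitely many steps, and it stops there.

Gradient descent with Armijo backtracking from a fixed trial step size is such a solver. It satisfies (4.1), and it drives $\nabla m_k(z_j)$ to zero because $m_k$ is coercive. It also keeps $z_j$ away from $x_k$, because $m_k(z_j)\le m_k(z_1)<m_k(x_k)$ for $j\ge1$. So (2.2) is eventually met.

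We score the inner iterates by
$$\Psi_k(z)=\|\nabla m_k(z)\|+\theta\|z-x_k\|^p .$$
Both terms are already computed for the stopping test. By (2.3),
$$\|\nabla f(z)\|\le\kappa\,\Psi_k(z),\qquad\kappa:=\max\{1,\Lambda/\theta\}. \tag{4.2}$$

**Algorithm 2 (AR$p$ with look-back).** Choose $\psi_0>0$ and run Algorithm 1 with the following rule for $y_k$.

1. Compute $z_1,\dots,z_J$, and let $\hat z$ minimize $\Psi_k$ among them.
2. If $\Psi_k(\hat z)\le\psi_k$, set $y_k=\hat z$. We call this a *look-back iteration*. Otherwise set $y_k=z_J$.
3. After a successful look-back iteration set $\psi_{k+1}=\psi_k/2$. Otherwise set $\psi_{k+1}=\psi_k$.

The method uses none of $L_p$, $\mu$ and $q$. The sequence $\psi_k$ serves only to protect the global complexity bound.

The next lemma applies Łojasiewicz's length argument, in the discrete form of Absil, Mahony and Andrews [1], to the inner iterates. As long as the model gradient dominates the model error, these iterates form a descent sequence for $f$ itself.

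**Lemma 4.1.** *Let $x_*$ be a gradient-dominated minimizer of order $q$. There is a constant $M$ such that $\Psi_k(\hat z)\le M\,e(x_k)^p$ whenever $x_k$ is close enough to $x_*$.*

*Proof.* Put
$$A=\max\{\theta,\,2^{p+1}\Lambda/c_1\},\qquad K=\frac{4q}{c_1\mu},$$
and write $g_j=\|\nabla m_k(z_j)\|$ and $\delta_j=\|z_{j+1}-z_j\|$. Let $j_*$ be the first index with $g_j\le A\|z_j-x_k\|^p$. Then $1\le j_*\le J$, because $g_0>0$ and $A\ge\theta$.

Choose $r\le r_q/2$ so small that, for all $z\in B(x_*,r)$, the number $\delta=2c_2\|\nabla f(z)\|$ satisfies $\delta\le r_q/2$ and $Ac_2\delta^{p-1}\le1$. Assume that $\|x_k-x_*\|+Ke(x_k)\le r$. We show by induction that, for $0\le j\le j_*$,
$$z_j\in B(x_*,r),\qquad\|z_j-x_k\|\le K\,(e(x_k)-e(z_j)). \tag{4.3}$$

The case $j=0$ is clear. Suppose (4.3) holds for some $j<j_*$. Then $A\|z_j-x_k\|^p<g_j$, so (2.3) gives
$$g_j/2\le\|\nabla f(z_j)\|\le2g_j .$$
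Thus $\delta_j\le c_2g_j\le2c_2\|\nabla f(z_j)\|$. By the choice of $r$, we get $z_{j+1}\in B(x_*,r_q)$ and $A\delta_j^p\le Ac_2\delta_j^{p-1}g_j\le g_j$.

The segment $[z_j,z_{j+1}]$ therefore lies within distance $2(g_j/A)^{1/p}$ of $x_k$. On this segment, (2.3) gives
$$\|\nabla m_k-\nabla f\|\le2^p\Lambda g_j/A\le c_1g_j/2 .$$
Combining this with (4.1) and (2.4),
$$f(z_j)-f(z_{j+1})\ge\frac{c_1}2g_j\delta_j\ge\frac{c_1}4\|\nabla f(z_j)\|\,\delta_j\ge\frac{c_1\mu}4\,e(z_j)^{q-1}\delta_j .$$
In particular $e(z_j)>0$. By convexity of $t\mapsto t^q$, the left-hand side is at most $q\,e(z_j)^{q-1}(e(z_j)-e(z_{j+1}))$. Hence $\delta_j\le K(e(z_j)-e(z_{j+1}))$, which gives (4.3) for $j+1$.

Finally,
$$\Psi_k(\hat z)\le\Psi_k(z_{j_*})\le(A+\theta)\|z_{j_*}-x_k\|^p\le(A+\theta)K^pe(x_k)^p. \qquad∎$$

The index $j_*$ depends on $L_p$, but the algorithm need not find it. A small score bounds the step length and the new gradient at once. The same device of comparing a penalized residual with its value at a test point underlies the error-bound analysis of the Levenberg–Marquardt method [12].

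### 4.2. Local order and global complexity

**Theorem 4.2.** *Let $x_*$ be a gradient-dominated minimizer of order $q<p+1$, and let $U$ be a neighbourhood of $x_*$. For any choice of the parameters of Algorithm 2, if $x_0$ is close enough to $x_*$, then all iterations are successful. The iterates stay in $U$ and converge to a local minimizer $x_\infty$ with $f(x_\infty)=f_*$. Moreover, for a constant $C$,*
$$\begin{aligned}\|\nabla f(x_{k+1})\|&\le C\,\|\nabla f(x_k)\|^{p/(q-1)},\\ f(x_{k+1})-f_*&\le C\,(f(x_k)-f_*)^{p/(q-1)},\\ \|x_k-x_\infty\|&\le C\,(f(x_k)-f_*)^{1/q}.\end{aligned}$$
*For an arbitrary run that converges to $x_*$, the same conclusions hold from some iteration on.*

*Proof.* Write $e_k=e(x_k)$ and $K'=(M/\theta)^{1/p}$. For $x_k$ close to $x_*$, Lemma 4.1 and (4.2) give
$$\|\hat z-x_k\|\le K'e_k,\qquad\|\nabla f(\hat z)\|\le\kappa Me_k^p. \tag{4.4}$$
In particular $\hat z\in B(x_*,r_q)$. By (2.4) and $p>q-1$,
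$$e(\hat z)\le(\kappa M/\mu)^{1/(q-1)}e_k^{p/(q-1)}\le e_k/2 \tag{4.5}$$
once $e_k$ is small. Hence $f(x_k)-f(\hat z)\ge e_k^q/2$, whereas $\|\hat z-x_k\|^{p+1}=O(e_k^{p+1})$. Since $q<p+1$, Lemma 2.1(b) shows that the step to $\hat z$ is successful. Choose $r'<r_q$ such that $B(x_*,r')\subset U$ and all of the above holds for $x_k\in B(x_*,r')$.

Now suppose that
$$\|x_0-x_*\|+2K'e_0\le r',\qquad Me_0^p\le\psi_0. \tag{4.6}$$
We claim that for all $k$,
$$e_k\le2^{-k}e_0,\qquad\|x_k-x_0\|\le2K'e_0(1-2^{-k}),\qquad\psi_k=2^{-k}\psi_0 .$$
If this holds for $k$, then $x_k\in B(x_*,r')$ and $\Psi_k(\hat z)\le Me_k^p\le\psi_k$. So iteration $k$ is a successful look-back iteration, and (4.4) and (4.5) give the claim for $k+1$.

Summing the step lengths shows that the iterates converge, with $\|x_k-x_\infty\|\le2K'e_k$. The limit has value $f_*$ and lies in the interior of $B(x_*,r_q)$, so it is a local minimizer. The rate for function values follows from (4.5). The rate for gradients follows from (4.4) and (2.4).

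For the last statement, note that all constants depend on $\sigma_k$ only through $\sigma_{\max}$. So it suffices to find one iterate at which the analogue of (4.6) holds. The first condition holds for all large $k$, and so does the second if $\psi_k$ is eventually constant. Otherwise $\psi_k\to0$. After each sufficiently late halving, (2.4) and (4.2) give
$$\mu e_{k+1}^{q-1}\le\|\nabla f(x_{k+1})\|\le2\kappa\psi_{k+1}.$$
Then $Me_{k+1}^p=O(\psi_{k+1}^{p/(q-1)})$, which is eventually at most $\psi_{k+1}$. ∎

For $q=2$ we have $e_k=O(\|x_k-x_\infty\|)$, so the iterates themselves converge with Q-order $p$. This covers Examples 2.3, 3.6 and 3.7, even when $\sigma_k\to0$.

**Theorem 4.3.** *If $f$ is bounded below and $\sigma_{\min}>0$, then Algorithm 2 finds an iterate with $\|\nabla f(x_k)\|\le\varepsilon$ within $O(\varepsilon^{-(p+1)/p})$ iterations.*

*Proof.* Consider the successful iterations with $\|\nabla f(x_{k+1})\|>\varepsilon$.

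In those that are not look-back iterations, (2.2) and (2.3) give $\varepsilon<(\theta+\Lambda)\|x_{k+1}-x_k\|^p$. By Lemma 2.1(a), each reduces $f$ by at least $\eta\sigma_{\min}(\varepsilon/(\theta+\Lambda))^{(p+1)/p}$. Since $f(x_k)$ never increases, there are $O(\varepsilon^{-(p+1)/p})$ of them.

In the $i$th successful look-back iteration, (4.2) gives $\varepsilon<\kappa\psi_02^{1-i}$. So there are $O(\log(1/\varepsilon))$ of these.

Finally, $\sigma_0\gamma_2^{\,k-(1+\alpha)N_k}\le\sigma_k\le\sigma_{\max}$ shows that $k\le(1+\alpha)N_k+O(1)$, where $N_k$ again counts successes. ∎

## 5. Sharpness of the convergence orders

Under uniform convexity, every nearby successful approximate minimizer achieves order $p/(q-1)$ [11, section 3.1]. Under gradient domination this fails, and (1.1) cannot be improved without a selection rule.

**Example 5.1.** Let $f(\xi,\zeta)=\zeta^q$ with $q\le p$ even. Then $t_x=f$, so every step that decreases the model is successful. Keep $\sigma_k=\sigma$ constant, with $2(p+1)\sigma\le\theta$. From $x=(\xi,\zeta)$ with $\zeta>0$ small, move to $y=(\xi+\tau,\zeta_+)$, where
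$$4\sigma\tau^{p+1}=\zeta^q,\qquad 2q\,\zeta_+^{q-1}=\theta\tau^p .$$
Then $\zeta_+\asymp\zeta^{pq/((p+1)(q-1))}$. In particular $\zeta_+=o(\zeta)$ and $\zeta=o(\tau)$, so $\tau\le\|s\|=(1+o(1))\tau$. It follows that
$$m_{x,\sigma}(y)=(\tfrac14+o(1))\zeta^q<f(x),\qquad\|\nabla m_{x,\sigma}(y)\|\le\tfrac\theta2\tau^p+(p+1)\sigma\|s\|^p\le\theta\|s\|^p .$$
Thus $y$ is an approximate minimizer. Repeating this step gives exactly the order (1.1), although both $f$ and the models are convex.

The order in Theorem 4.2 is also attained.

**Example 5.2.** Apply Algorithm 2 to $f(x)=x^q$ on $\mathbb R$, with $q\le p$ even and $(p+1)\sigma_{\min}>2^{p+1}\theta$. Model decrease implies $|z_J|<|x_k|$, so
$$|m_k'(y_k)|\le\Psi_k(z_J)\le2\theta|z_J-x_k|^p\le2^{p+1}\theta|x_k|^p .$$
For small $x_0$, Theorem 4.2 gives $y_k=x_{k+1}=o(x_k)$. Hence
$$q|x_{k+1}|^{q-1}\ge(p+1)\sigma_k|y_k-x_k|^p-|m_k'(y_k)|\ge c|x_k|^p$$
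for some $c>0$ and all large $k$. The order is therefore exactly $p/(q-1)$.

## 6. Discussion and Conclusion

In [11], oscillations of $\sigma_k$ are caused by distant model minimizers, and they disappear when a nearby one is selected. At a curved solution set the cause is local. For $\sigma<\sigma_c$ the model decreases along the solution set itself, and under (N) and for small $\sigma$ it has no nearby minimizer at all. No rule that chooses among local minimizers can then help, including the persistence criterion of Cartis et al. [5].

The trust-region failure found by Rebjock and Boumal [9, 10] comes from small negative Hessian eigenvalues at points off the solution set, and cubic regularization removes it. The failure studied here is present even when the model is built at a minimizer, and by Lemma 3.2 it first appears at $p=3$. The remedies are related: in both cases an iterative solver visits a good point before it responds to the flat directions.

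Our results have some limitations. The orders are measured per iteration, and an unsuccessful iteration costs a subproblem solve and a function value but no new derivatives. For $q=2$, the loss in Theorem 3.9 can also be avoided by never decreasing $\sigma_k$, since Lemma 3.8 then gives order $p$ at nonresonant values. For odd $p$ we exclude second-order approximate minimizers of the model, but not its saddle points. Finally, (4.1) describes gradient-type subproblem solvers. We have not treated Newton-type solvers, and we make no claim about the number of inner iterations.

In summary, the order $p/(q-1)$ of [6, 11] extends from uniformly convex to all gradient-dominated minimizers with $q<p+1$, for a fully adaptive method with optimal global complexity. For $p\ge3$ such a method cannot in general attain it by minimizing its model, and has to take a point passed on the way.
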